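# One-Run Privacy Auditing Beyond the Released Samples: A Sharp Birthday Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Chourasia, Zhao and Javaid lower-bound the differential privacy (DP) parameter of a generative model by auditing a release of $n$ synthetic samples. Such a bound cannot reliably exceed the privacy parameter of that release. We show that this ceiling can be broken when the samples are independent draws from the model, and we determine how far in the worst case.

Suppose a release of $N\ge n$ samples is $\epsilon_0$-DP, and let $p=\prod_{j<n}(1-j/N)$. No $n$-sample pure-DP audit of the model at significance $\beta$ certifies more than $\epsilon_0$ with probability above $\min\{1,\beta/p\}$. For every $\epsilon_0>0$ and every target $E$, we construct a generator and an audit that certifies $E$ with probability arbitrarily close to this value. The dimension and the number of audit examples are polynomial in $N$, $1/\epsilon_0$ and $e^E$.

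We also give an audit for mean-preserving generators on $[0,1]^d$. On a product-Bernoulli generator with means in $[1/4,3/4]$, it makes $n\ge\sqrt d$ samples do the work of order $n\sqrt d$ samples, and this order is optimal.

## 1. Introduction

A synthetic data pipeline has two privacy parameters. One belongs to the trained model, and the other to the $n$ samples that are released. The one-run audit of Chourasia et al. (2025) aims at the first by measuring the second. It trains on $m$ uniformly random audit examples, treats the samples as attempted reconstructions, and turns nearest-neighbor distances into a lower bound $\epsilon_{\rm lower}$. The bound holds for the release, so by post-processing it holds for the model.

How far can this audit be improved? One might expect the privacy parameter of the release to be the limit, since the auditor observes nothing else about the model. We show that this is false. The true limit is set by a release of about $n^2$ samples.

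**Audit idea.** The analysis of Chourasia et al. allows the synthetic samples to be an arbitrary list, whereas a trained model produces them independently from one distribution. If $n$ independent samples are distinct and pairwise consistent with some pattern, then the model typically contains about $n^2$ points that are pairwise consistent with it. Those points may determine the training data even when the observed ones reveal almost nothing. The auditor can then prove that a reconstruction exists without being able to compute it from the samples.

**Procedure.** We keep the original experiment: uniform audit examples, one training run and $n$ black-box samples. We change the statistic to the inner products between pairs of synthetic samples, centered at a point computed from the training data.

**Comparison with existing work.** The one-run bounds of Steinke et al. (2023), Mahloujifar et al. (2024), Chourasia et al. (2025), Swanberg et al. (2025) and Amin et al. (2026) hold for every private mechanism that could have produced the observed output. If the observed release is $0.001$-DP, any audit with that property reports more than $0.001$ with probability at most $\beta$.

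Now take $n=1000$ and 95% confidence, as in the experiments of Chourasia et al. In sufficiently high dimension, we construct a generator whose release of **167,000** samples is $0.001$-DP. From **1000** samples, our audit certifies $\epsilon\ge100$ for this model with probability $0.99$. If a release of one million samples were $0.001$-DP, no valid 1000-sample audit could certify more than $0.001$ with probability above $0.083$.

**Relevance.** A DP claim for a generator is usually a claim about its training algorithm, so that the model may be sampled without limit (Ganev & De Cristofaro, 2026). Our audits test that claim and assume nothing about the architecture. The unbounded gap uses a generator built for the purpose. A gap that grows with the dimension already appears for a simple tabular baseline that fits each column separately.

**Related work.** It is known that samples can be more private than the model that produced them (Lin et al., 2021; Pierquin et al., 2025; 2026; Min & Shen, 2026). We ask whether the model's extra privacy loss can be *certified from those same samples*, and we know of no earlier treatment of this question. Keinan et al. (2025) characterize how far guessing-based one-run audits fall below the privacy parameter of the observed output.

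Several of our tools are classical:

- The upper limit uses the coupling behind the finite de Finetti theorem (Diaconis & Freedman, 1980). Arora et al. (2018) used the birthday paradox to estimate the support size of generators.
- Our generator is a real-valued version of ramp secret sharing (Shamir, 1979; Blakley & Meadows, 1984).
- Estimating a squared distance by a U-statistic, with a $\sqrt d$ saving, is familiar from nonparametric confidence sets (Robins & van der Vaart, 2006).

Our contributions are:

1. The exact worst-case probability with which $n$ samples can certify more than the pure-DP parameter of an $N$-sample release, for all $N\ge n\ge2$.
2. A generator that approaches this probability with an arbitrarily large gap.
3. An audit for mean-preserving generators, with matching limits in the product-Bernoulli case.

## 2. Background

Let $\mathcal X=[0,1]^d$. Two datasets in $\mathcal X^m$ are neighbors if they differ in one record. Any real training data is fixed and treated as part of the algorithm. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm.

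**Definition 2.1** (Dwork et al., 2006a;b). A randomized map $\mathcal M$ on $\mathcal X^m$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(\mathbf X)\in O]\le e^\epsilon\Pr[\mathcal M(\mathbf X')\in O]+\delta$$
for all neighbors $\mathbf X,\mathbf X'$ and all events $O$. We write $\epsilon$-DP when $\delta=0$.

A *trainer* $\mathcal G$ is a randomized map from datasets to probability distributions $G$ on $\mathbb R^d$. Its *$N$-sample release* $\mathcal A_N$ runs $\mathcal G$ once and outputs $N$ independent draws from $G$.

An *$n$-sample auditor* chooses $\mathbf X\in\mathcal X^m$ in any randomized way. It receives $n$ points $\mathbf S$ from one run on $\mathbf X$ and outputs $\epsilon_{\rm lower}\ge0$. Throughout, fix $\beta\in(0,1)$ and $\delta\in[0,1)$.

**Definition 2.2.** Consider the requirement $\Pr[\epsilon_{\rm lower}>\epsilon]\le\beta$.

- An auditor is *release-valid* if this holds for every $\epsilon\ge0$ and every $(\epsilon,\delta)$-DP map from $\mathbf X$ to $\mathbf S$.
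- It is *model-valid* if this holds for every $\epsilon\ge0$ whenever $\mathbf S$ is the $n$-sample release of an $(\epsilon,\delta)$-DP trainer.

The auditor of Chourasia et al. is release-valid with $\delta=0$. Release validity implies model validity. The latter is all that is needed to refute a privacy claim about training.

## 3. Auditing Process

The probability that $n$ uniform draws from $N$ items are distinct is
$$p(n,N)=\prod_{j=1}^{n-1}\Big(1-\frac jN\Big).$$

**Theorem 3.1** (Main Result). *Let $N\ge n\ge2$, and set*
$$q=\delta+(1-\delta)\,p(n,N),\qquad \pi^*=\min\{1,\beta/q\}.$$

*(a) If the $N$-sample release of a trainer is $\epsilon_0$-DP, then every model-valid $n$-sample auditor satisfies $\Pr[\epsilon_{\rm lower}>\epsilon_0]\le\pi^*$ on that trainer.*

*(b) For all $\epsilon_0,E>0$ and $\gamma\in(0,1)$, there are $m$, $d$, a trainer whose $N$-sample release is $\epsilon_0$-DP, and a model-valid $n$-sample auditor such that, on this trainer,*
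$$\Pr[\epsilon_{\rm lower}=E]\ge\pi^*-\gamma .$$
*The auditor uses independent uniform audit examples. Both $m$ and $d$ are bounded by a polynomial in $N$, $1/\epsilon_0$ and $e^E$ whose coefficients depend only on $\beta$ and $\gamma$.*

For pure DP, $\pi^*=1$ exactly when $p(n,N)\le\beta$. As $n\to\infty$, the largest such $N$ is
$$(1+o(1))\,\frac{n^2}{2\log(1/\beta)}.$$

The generator in part (b) is a linear factor model. Divide $\mathcal X$ into $M$ cells of equal volume along its first coordinate, and take $d=M+1$. Let $h\in\mathbb R^M$ count the audit examples in each cell. Fix public vectors $a_1,\dots,a_L\in\mathbb R^k$. The trainer draws $Z\in\mathbb R^{M\times k}$ with independent Laplace entries of scale $b$ and outputs
$$G=\text{the uniform distribution on }\{(t,\ h+Za_t):t\in[L]\}.\tag{1}$$
We call $t$ the *label* of a sample.

Two points $(t_1,v_1)$ and $(t_2,v_2)$ are *compatible* if $t_1,t_2$ are distinct elements of $[L]$ and
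$$\big|\langle v_i-h,\,v_j-h\rangle-2b^2M\langle a_{t_i},a_{t_j}\rangle\big|\le\tau\qquad\text{for all }i,j\in\{1,2\}.\tag{2}$$
Appendix A.2 sets all parameters, including a small slack $\eta$.

> **Algorithm 1: Pairwise compatibility auditor**
>
> 1. Draw $\mathbf X$ uniformly from $\mathcal X^m$, train once, and draw $n$ samples.
> 2. If some two samples are incompatible, return $0$.
> 3. Otherwise return $E$ with probability $\min\{1,\beta/(q+10\eta)\}$, and $0$ with the remaining probability.

We choose the $a_t$ so that any $N$ samples hide $h$, while a somewhat larger compatible family reconstructs it. A private trainer must therefore avoid large cliques in the compatibility graph. A Turán-type theorem then bounds the chance that $n$ samples form a clique. That bound is the birthday probability, which is why parts (a) and (b) match.

Our second auditor applies to ordinary generators. Suppose the training set has $K$ records in $\mathcal X$, namely the $m\ge1$ audit examples and $K-m$ fixed real records. Let $\theta(\mathbf X)$ be their mean, which the auditor knows. Assume $\delta<\beta$, and put $\alpha=(\beta-\delta)/3$ and $c=17/\alpha$. Let $\omega_d$ be the volume of the unit ball.

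> **Algorithm 2: Mean auditor**
>
> 1. Draw $\mathbf X$ uniformly from $\mathcal X^m$, train once, and draw $n\ge2$ samples.
> 2. Clip each sample $S_j$ to $\mathcal X$ and set $Y_j=S_j-\theta(\mathbf X)$.
> 3. Compute $W=\sum_{j\ne l}\langle Y_j,Y_l\rangle$ and $V=\sum_{j\ne l}\langle Y_j,Y_l\rangle^2$.
> 4. Set $\hat R^2=\max\{2W,\ c\sqrt{2V},\ c^2d\}\big/\big(n(n-1)\big)$.
> 5. Return $\epsilon_{\rm lower}=\max\Big\{0,\ \log\dfrac{\alpha}{\omega_d\,(K\hat R)^d}\Big\}$.

The last step is the volume argument of Chourasia et al., applied to the mean of the model. The auditor never observes that mean, but $\hat R$ is a confidence bound on its distance from $\theta(\mathbf X)$.

**Theorem 3.2.** *For $\delta<\beta$, Algorithm 2 is model-valid. Suppose also that the trainer always outputs a distribution on $\mathcal X$ with mean $\theta(\mathbf X)$ and covariance of operator norm at most $1$. Then for every $\gamma\in(0,1)$, with probability at least $1-\gamma$,*
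$$\epsilon_{\rm lower}\ \ge\ \frac d2\log\frac{n\min\{n,\sqrt d\}}{CK^2},$$
*where $C$ depends only on $\beta-\delta$ and $\gamma$.*

The covariance condition holds whenever the columns are independent. One such case is the *product-Bernoulli trainer*, which outputs $\bigotimes_{i=1}^d\mathrm{Bernoulli}(\theta_i(\mathbf X))$. For this trainer we can bound every auditor.

**Theorem 3.3.** *Suppose $\theta(\mathbf X)\in[1/4,3/4]^d$ for all $\mathbf X$, and let $\gamma\in(0,1)$. On the product-Bernoulli trainer, any given $n$-sample auditor satisfies, with probability at least $1-\beta-\gamma$,*
$$\epsilon_{\rm lower}\le d\log\Big(1+\frac{5\sqrt n}{K}\Big)+\log\frac5\gamma\qquad\text{if it is release-valid,}$$
$$\epsilon_{\rm lower}\le d\log\Big(1+\frac{4\sqrt{n\sqrt d/\gamma}}{K}\Big)+\log\frac5\gamma\qquad\text{if it is model-valid.}$$

## 4. Worked Examples

The values in this section follow from the theorems. We report no experiments.

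**The birthday limit.** Table 1 evaluates Theorem 3.1 for pure DP at 95% confidence. With five samples, an audit can exceed the privacy parameter of its own observations by any amount, with probability close to one. With four samples, it cannot exceed that parameter with probability above $8/15$.

*Table 1. Supremum of the probability of certifying more than the privacy parameter of $N$ samples, for $\beta=0.05$ and $\delta=0$.*

| Observed samples $n$ | Private release size $N$ | $p(n,N)$ | $\pi^*$ |
|---|---|---|---|
| 4 | 4 | 0.0938 | 0.533 |
| 5 | 5 | 0.0384 | 1 |
| 1000 | 167,000 | 0.0499 | 1 |
| 1000 | 250,000 | 0.135 | 0.370 |
| 1000 | 1,000,000 | 0.607 | 0.082 |

**Independent columns.** Take the setting of Theorem 3.3 with $n\ge\sqrt d$. Treat $\gamma$ and $\delta<\beta$ as constants. For $K^2\le n\sqrt d$, Theorems 3.2 and 3.3 identify the best model-valid bound as
$$\frac d2\log\frac{n\sqrt d}{K^2}\pm O(d).$$
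For $K^2\le n$, release-valid auditors reach at most $\frac d2\log(n/K^2)+O(d)$. Algorithm 2 then improves on all of them by $\frac d4\log d-O(d)$.

The gain is multiplicative for a larger training set. Let $K^2$ be a sufficiently small constant multiple of $n\sqrt d$. Algorithm 2 certifies at least $d/2$, while release-valid auditors reach only $O(d^{3/4})$.

If $\delta>0$, we can also compare with the true privacy parameter of this release. Each of the $nd$ released bits is $(4/K)$-DP. By Bun & Steinke (2016), the release is $(8nd/K^2)$-zCDP, and hence $(O(\sqrt d+\log(1/\delta)),\delta)$-DP. So the audit certifies $\Omega(d)$ from samples whose own parameter, at the same $\delta$, is $O(\sqrt d)$.

## 5. Conclusion and Future Work

Independence of the synthetic samples lets an auditor certify privacy loss that those samples do not incur. Theorem 3.1 gives the exact worst-case reach of this effect. Theorems 3.2 and 3.3 measure it for a standard generator. A large certified value is a statement about the model, and the observed release may still be private.

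**Future work.** Our constants are large and have not been optimized, so we claim no numerical improvement at the dimension $d=60$ used by Chourasia et al. Replacing Chebyshev's inequality in Lemma A.4 by an exponential bound is a natural first step toward a practical audit. It also remains to find how large the gap is for GANs and diffusion models.

## References

Amin, K., Das, R., Epasto, A., Javanmard, A., Kraft, D., Ribero, M., and Vassilvitskii, S. Phantoms and disclosures: A statistical framework for auditing privacy in synthetic data. arXiv:2606.16952, 2026.

Arora, S., Risteski, A., and Zhang, Y. Do GANs learn the distribution? Some theory and empirics. *ICLR*, 2018.

Balle, B., Cherubin, G., and Hayes, J. Reconstructing training data with informed adversaries. *IEEE S&P*, 2022.

Blakley, G. R. and Meadows, C. Security of ramp schemes. *CRYPTO*, 1984.

Borgs, C., Chayes, J., Smith, A., and Zadik, I. Private algorithms can always be extended. arXiv preprint, 2018.

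Bun, M. and Steinke, T. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

Chourasia, R., Zhao, Z., and Javaid, U. One-run privacy auditing for structured generative and foundation models. *ICML Workshop on Foundation Models for Structured Data*, 2025.

Dasgupta, S. and Gupta, A. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 22, 2003.

Diaconis, P. and Freedman, D. Finite exchangeable sequences. *Annals of Probability*, 8, 1980.

Dwork, C., Kenthapadi, K., McSherry, F., Mironov, I., and Naor, M. Our data, ourselves: Privacy via distributed noise generation. *EUROCRYPT*, 2006a.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006b.

Ganev, G. and De Cristofaro, E. Rethinking anonymity claims in synthetic data generation: A model-centric privacy attack perspective. arXiv:2601.22434, 2026.

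Keinan, A., Shenfeld, M., and Ligett, K. How well can differential privacy be audited in one run? arXiv:2503.07199, 2025.

Lin, Z., Sekar, V., and Fanti, G. On the privacy properties of GAN-generated samples. *AISTATS*, 2021.

Mahloujifar, S., Melis, L., and Chaudhuri, K. Auditing $f$-differential privacy in one run. arXiv:2410.22235, 2024.

Min, R. and Shen, X. Privacy and release size in synthetic data: Optimal disclosure power. arXiv:2612.18601, 2026.

Pierquin, C., Bellet, A., Tommasi, M., and Boussard, M. Privacy amplification through synthetic data: Insights from linear regression. arXiv:2506.05101, 2025.

Pierquin, C., Bellet, A., Tommasi, M., and Boussard, M. Privacy amplification persists under unlimited synthetic data release. arXiv:2602.04895, 2026.

Robins, J. and van der Vaart, A. Adaptive nonparametric confidence sets. *Annals of Statistics*, 34, 2006.

Shamir, A. How to share a secret. *Communications of the ACM*, 22, 1979.

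Steinke, T., Nasr, M., and Jagielski, M. Privacy auditing with one (1) training run. *NeurIPS*, 2023.

Swanberg, M., Annamalai, M. S. M. S., Hayes, J., Balle, B., and Smith, A. A unified framework for adversary-aware differential privacy bounds. arXiv:2507.08158, 2025.

Zykov, A. A. On some properties of linear complexes. *Matematicheskii Sbornik*, 24(66), 1949.

## A. Deferred Proofs

We use two known facts. The first is the standard reconstruction bound (see Balle et al., 2022).

**Lemma A.1.** *Let $\mathcal M$ be $(\epsilon,\delta)$-DP and let $\mathbf X$ be uniform on $\mathcal X^m$. Let $U\subseteq\mathcal X$ always have volume at most $\varphi$ and depend measurably only on $\mathcal M(\mathbf X)$ and $\mathbf X_{-i}$. Then $\Pr[X_i\in U]\le e^\epsilon\varphi+\delta$.*

*Proof.* For each fixed $\mathbf X$, apply Definition 2.1 to the dataset in which $X_i$ is replaced by $0$. The set computed from that dataset is independent of $X_i$, so it contains $X_i$ with probability at most $\varphi$. Averaging over $\mathbf X$ gives the claim. □

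**Lemma A.2** (Zykov, 1949). *Let $n\le N_1$ and let $N_1$ divide $L$. A graph on $L$ vertices with no clique of size $N_1+1$ has at most $\binom{N_1}{n}(L/N_1)^n$ cliques of size $n$.*

Equivalently, at most a fraction $p(n,N_1)/p(n,L)$ of its $n$-subsets are cliques.

### A.1. Proof of Theorem 3.1(a)

Define a trainer $\mathcal G'$ that first draws $G\leftarrow\mathcal G(\mathbf X)$. With probability $\delta$ it outputs $G$. Otherwise it draws $N$ samples from $G$ and outputs their empirical distribution. The second branch is a post-processing of $\mathcal A_N$, so $\mathcal G'$ is $(\epsilon_0,\delta)$-DP.

Sampling $n$ times from the empirical distribution amounts to choosing $n$ uniform indices in $[N]$. Consider the event that the first branch is taken or these indices are distinct. It has probability $q$ and is independent of $\mathbf X$ and of the auditor's coins. Conditionally on it, the auditor receives exactly $\mathcal A_n(\mathbf X)$. Model validity for $\mathcal G'$ therefore gives
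$$\beta\ \ge\ \Pr_{\mathcal G'}[\epsilon_{\rm lower}>\epsilon_0]\ \ge\ q\,\Pr_{\mathcal G}[\epsilon_{\rm lower}>\epsilon_0].\qquad\square$$

### A.2. Proof of Theorem 3.1(b)

Write $p=p(n,N)$ and $\eta=\beta\gamma/12$. Set
$$N_0=\max\{N,\lfloor\eta n(n-1)/2\rfloor\},\qquad r=\lceil\eta N_0\rceil,$$
$$k=N_0+r-1,\qquad N_1=k+r-1,\qquad L=N_1\lceil4/\eta^2\rceil .$$
Then $N_0\le N_1\le(1+2\eta)N_0$ and $n^2\le8N_0/\eta$. The ratio $L/r$ is bounded in terms of $\eta$ alone.

We first show that
$$p(n,L)\ge1-\eta,\qquad \frac{p(n,N_1)}{p(n,L)}\le p+5\eta.\tag{3}$$
The first inequality follows from $p(n,L)\ge1-n^2/(2L)$.

For the second, if $N_0>N$ then $p(n,N_0)\le e^{-n(n-1)/(2N_0)}\le e^{-1/\eta}\le\eta$. So in either case $p(n,N_0)\le p+\eta$. For real $x\ge n$,
$$x\,\partial_xp(n,x)=\sum_{j}\frac jx\prod_{i\ne j}\Big(1-\frac ix\Big)\le1,$$
because the sum is the probability that exactly one of $n-1$ independent events occurs. Hence
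$$p(n,N_1)\le p(n,N_0)+\log(1+2\eta)\le p+3\eta.$$
Dividing a probability by $1-\eta$ increases it by at most $2\eta$, which proves (3).

**Lemma A.3.** *There are a constant $\Lambda$ depending only on $\eta$ and vectors $a_1,\dots,a_L\in\mathbb R^k$ with $\|a_t\|^2\le2Lk$ such that:*

*(i) For every $J\subseteq[L]$ of size $N_0$, some $w\in\mathbb R^k$ has $\|w\|^2\le\Lambda$ and $\langle a_t,w\rangle=1$ for all $t\in J$.*

*(ii) For every $J\subseteq[L]$ of size $N_1+1$, some $\lambda\in\mathbb R^J$ has $\|\lambda\|_1^2\le\Lambda$, $\sum_t\lambda_t=1$ and $\sum_t\lambda_ta_t=0$.*

*Proof.* Take independent standard Gaussian vectors, and let $A_J$ be the matrix with rows $a_t$, $t\in J$. Choose $s\in(0,1)$, depending only on $\eta$, with $es\le4^{-(L+2)/r}$. Then $(es)^{r/2}\le2^{-L-2}$.

For (i), take $w=A_J^\top(A_JA_J^\top)^{-1}\mathbf 1$, so that $\|w\|^2=\mathbf 1^\top(A_JA_J^\top)^{-1}\mathbf 1$. By rotation invariance, $N_0/\|w\|^2$ has the law of $1/[(A_JA_J^\top)^{-1}]_{11}$. This is the squared distance from one row to the span of the others, so it is $\chi^2$ with $k-N_0+1=r$ degrees of freedom. The Chernoff bound gives $\Pr[\chi_r^2\le sr]\le(es)^{r/2}$. Outside that event, $\|w\|^2\le N_0/(sr)\le1/(s\eta)$.

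For (ii), $A_J$ is a $(k+r)\times k$ matrix. The orthogonal complement of its column space is a uniformly random $r$-dimensional subspace of $\mathbb R^{k+r}$. The projection of a fixed unit vector onto such a subspace has squared norm at most $sr/(k+r)$ with probability at most $(es)^{r/2}$ (Dasgupta & Gupta, 2003, Lemma 2.2). So, except with that probability, the projection $g$ of $\mathbf 1$ has $\|g\|^2>sr$. Then $\lambda=g/\|g\|^2$ satisfies both equations, and
$$\|\lambda\|_1^2\le\frac{k+r}{sr}\le\frac2{s\eta}.$$

There are at most $2^L$ sets $J$ in total, so some set fails with probability at most $1/4$. By Markov's inequality, $\sum_t\|a_t\|^2>2Lk$ with probability at most $1/2$. A suitable choice therefore exists, with $\Lambda=2/(s\eta)$. □

**Remaining parameters.** Fix these vectors and let $b=2\sqrt{k\Lambda}/\epsilon_0$. A row $z$ of $Z$ satisfies
$$\mathbb E\langle z,a_t\rangle\langle z,a_{t'}\rangle=2b^2\langle a_t,a_{t'}\rangle,\qquad \mathbb E\langle z,a_t\rangle^4\le24b^4(2Lk)^2=:\Phi.$$
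Set $\tau=n\sqrt{\Phi M/\eta}$ and $m=\lceil4\Lambda\tau/\eta\rceil$. Take $M$ to be the least positive integer for which
$$16\,mL\,e^E\le\eta M.\tag{4}$$
Since $m$ grows like $\sqrt M$, such an $M$ exists. Since $N_0\le N^2$, both $m$ and $d=M+1$ obey the stated polynomial bound.

**The release is private.** It suffices to treat $N_0\ge N$ samples from (1). Their labels are independent of the data and of $Z$, so condition on them. They lie in a set $J$ of size $N_0$, for which Lemma A.3(i) supplies $w$.

A neighboring dataset has histogram $h+\Delta$ with $\|\Delta\|_1\le2$. For every $t\in J$,
$$(h+\Delta)+(Z-\Delta w^\top)a_t=h+Za_t.$$
Thus a fixed translation of $Z$ makes the two releases identical. Its entrywise $\ell_1$ norm is at most $2\sqrt{k\Lambda}=b\epsilon_0$, so it changes the density of $Z$ by a factor of at most $e^{\epsilon_0}$. The release is $\epsilon_0$-DP.

**The generator passes the test.** By (3), the $n$ labels are distinct with probability at least $1-\eta$. Given the labels, each inner product in (2) is a sum of $M$ independent terms. It has the required mean and variance at most $\Phi M$. By Chebyshev's inequality, it violates (2) with probability at most $\eta/n^2$. There are at most $n^2$ such inner products, so all pairs are compatible with probability at least $1-2\eta$.

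**Private trainers rarely pass.** Consider an arbitrary $(E,\delta)$-DP trainer. For the analysis, draw $L$ samples $(t_j,v_j)$ from its model, of which the auditor sees the first $n$. Join two indices when their samples are compatible. Let $B$ be the event that this graph contains a clique of size $N_1+1$. We show that
$$\Pr[B]\le\delta+5\eta.\tag{5}$$

Let $\Pi$ be the orthogonal projection onto the span of $v_1,\dots,v_L$, and define a list of cells
$$\mathcal L=\{y\in[M]:\Pi_{yy}\ge1/(16m)\}.$$
This list depends only on the samples. Since $\operatorname{tr}\Pi\le L$, it has at most $16mL$ cells. By Lemma A.1 and (4), each audit example lies in a listed cell with probability at most $\delta+\eta$. Markov's inequality gives
$$\Pr[\text{at least }(1-\eta)m\text{ audit examples lie in listed cells}]\le\frac{\delta+\eta}{1-\eta}\le\delta+4\eta.\tag{6}$$
Also, $\|h\|^2-m$ is nonnegative with mean $m(m-1)/M$. Hence $\Pr[\|h\|^2>2m]\le m/M\le\eta$.

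Now suppose that $B$ occurs and $\|h\|^2\le2m$. The clique has $N_1+1$ distinct labels. Take $\lambda$ from Lemma A.3(ii), indexed by the members of the clique, and put $u=\sum_j\lambda_jv_j$. By (2),
$$\|u-h\|^2=\Big\|\sum_j\lambda_j(v_j-h)\Big\|^2\le2b^2M\Big\|\sum_j\lambda_ja_{t_j}\Big\|^2+\tau\|\lambda\|_1^2\le\Lambda\tau\le\frac{\eta m}4.$$
In particular $\|u\|\le2\sqrt m$. Since $u=\Pi u$, we have $u_y\le\sqrt{\Pi_{yy}}\,\|u\|$. So every cell with $u_y\ge1/2$ is listed.

An occupied cell with $u_y<1/2$ has $(h_y-u_y)^2\ge h_y/4$. Such cells therefore hold at most $4\|u-h\|^2\le\eta m$ audit examples in total. The event in (6) occurs, and (5) follows.

Given $(\mathbf X,G)$, the $L$ samples are exchangeable. So the probability that the first $n$ are pairwise compatible equals the expected fraction of $n$-subsets that are cliques. Outside $B$, this fraction is at most $p+5\eta$ by Lemma A.2 and (3). The passing probability is thus at most
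$$\Pr[B]+(1-\Pr[B])(p+5\eta)\ \le\ p+(1-p)\Pr[B]+5\eta\ \le\ q+10\eta.$$

**Conclusion.** If a trainer is $(\epsilon,\delta)$-DP with $\epsilon<E$, the last bound and step 3 show that Algorithm 1 returns $E$ with probability at most $\beta$. If $\epsilon\ge E$, its output never exceeds $\epsilon$. Algorithm 1 is therefore model-valid.

The function $x\mapsto\min\{1,\beta/x\}$ is $(1/\beta)$-Lipschitz. So on the generator (1), the algorithm returns $E$ with probability at least
$$(1-2\eta)\min\Big\{1,\frac\beta{q+10\eta}\Big\}\ \ge\ \pi^*-\frac{12\eta}\beta\ =\ \pi^*-\gamma.\qquad\square$$

### A.3. Proof of Theorem 3.2

**Lemma A.4.** *If $Y_1,\dots,Y_n$ are independent and identically distributed with $\|Y_j\|^2\le d$, then $\|\mathbb EY_1\|\le\hat R$ with probability at least $1-2\alpha$.*

*Proof.* Put $\mu=\mathbb EY_1$ and $\Sigma=\mathbb EY_1Y_1^\top$, and define
$$\bar w=\mathbb EW=n(n-1)\|\mu\|^2,\qquad \bar v^2=\mathbb EV=n(n-1)\|\Sigma\|_F^2.$$
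For a symmetric kernel $f$, expanding the variance gives
$$\operatorname{Var}\sum_{j\ne l}f(Y_j,Y_l)\le2n(n-1)\,\mathbb Ef(Y_1,Y_2)^2+4n(n-1)(n-2)\,\mathbb E\big(\mathbb E[f(Y_1,Y_2)\mid Y_1]\big)^2.$$

For $W$, the two expectations are $\|\Sigma\|_F^2$ and $\mu^\top\Sigma\mu\le\|\mu\|^2\|\Sigma\|_F$. For $V$, they are $\mathbb E\langle Y_1,Y_2\rangle^4\le d^2\|\Sigma\|_F^2$ and $\mathbb E(Y_1^\top\Sigma Y_1)^2\le d\|\Sigma\|_F^3$. Since $(n-2)\|\Sigma\|_F\le\bar v$,
$$\operatorname{Var}W\le2\bar v^2+4\bar w\bar v,\qquad \operatorname{Var}V\le2d^2\bar v^2+4d\bar v^3.\tag{7}$$

If $\bar w>c\bar v$, Chebyshev's inequality gives $\Pr[W\le\bar w/2]\le8/c^2+16/c\le\alpha$. If $\bar v>cd$, it gives $\Pr[V\le\bar v^2/2]\le\alpha$ in the same way. So with probability at least $1-2\alpha$,
$$\bar w\le\max\{2W,c\bar v\}\qquad\text{and}\qquad\bar v\le\max\{\sqrt{2V},cd\}.$$
Together these give $\bar w\le n(n-1)\hat R^2$. □

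**Validity.** Let the trainer be $(\epsilon,\delta)$-DP, and let $\mu_G$ be the mean of a clipped sample from $G$. Define $R$ by $e^\epsilon\omega_d(KR)^d=\alpha$. If $\epsilon_{\rm lower}>\epsilon$, then $\hat R<R$, so one of two events occurs.

- $\|\mu_G-\theta(\mathbf X)\|>\hat R$. By Lemma A.4, applied conditionally on $(\mathbf X,G)$, this has probability at most $2\alpha$.
- $\|\mu_G-\theta(\mathbf X)\|\le R$. Then $X_1$ lies in a ball of radius $KR$ determined by $G$ and the other records. By Lemma A.1, this has probability at most $\alpha+\delta$.

The total is $3\alpha+\delta=\beta$.

**Lower bound.** Condition on $(\mathbf X,G)$. The assumptions give $\bar w=0$ and $\bar v\le n\sqrt d$. By (7) and Chebyshev's inequality, $W\le2\bar v/\sqrt\gamma$ except with probability $\gamma/2$. By Markov's inequality, $\sqrt{2V}\le2\bar v/\sqrt\gamma$ except with probability $\gamma/2$. When both hold,
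$$\hat R^2\le\frac{\max\{2cn\sqrt{d/\gamma},\ c^2d\}}{n(n-1)}\le\frac{C'd}{n\min\{n,\sqrt d\}},$$
where $C'$ depends only on $\alpha$ and $\gamma$. Since $\omega_d\le(2\pi e/d)^{d/2}$ and $\alpha\ge\alpha^d$, the theorem holds with $C=2\pi eC'/\alpha^2$. □

### A.4. Proof of Theorem 3.3

We build private mechanisms that the auditor can barely distinguish from the true one. The next lemma is a variant of the envelope construction of Borgs et al. (2018). Let $\Theta=[1/4,3/4]^d$.

**Lemma A.5.** *Let $(P_\theta)_{\theta\in\Theta}$ be probability densities. Suppose the envelopes*
$$F_{\theta,s}=\sup\{P_{\theta'}:\theta'\in\Theta,\ \|\theta'-\theta\|_\infty\le s\}$$
*are measurable and satisfy $\int F_{\theta,s}\le(1+As)^d$ for all $\theta\in\Theta$ and $s\ge0$. Then there is an $\epsilon$-DP mechanism, with $\epsilon=d\log(1+A/K)+\log(5/\gamma)$, whose output on every $\mathbf X$ is within total variation $\gamma/2$ of $P_{\theta(\mathbf X)}$.*

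*Proof.* Let $\rho=(\gamma/3)(1+A/K)^{-d}$ and $f_\theta=\sum_{j\ge0}\rho^jF_{\theta,j/K}$. Then $f_\theta\ge P_\theta$. Since $1+Aj/K\le(1+A/K)^j$,
$$1\le\int f_\theta\le\sum_{j\ge0}(\gamma/3)^j\le1+\gamma/2.$$
So the normalization of $f_\theta$ is within total variation $\gamma/2$ of $P_\theta$. The mechanism samples from this density at $\theta=\theta(\mathbf X)$.

Neighboring datasets have means with $\|\theta-\theta'\|_\infty\le1/K$. Hence $F_{\theta,j/K}\le F_{\theta',(j+1)/K}$, and so $f_\theta\le f_{\theta'}/\rho$. The normalized densities have ratio at most $(1+\gamma/2)/\rho\le e^\epsilon$. □

**Release-valid auditors.** Let $P_\theta$ be the law of the $n$ samples. Let $Q_x$ be the law of one column, which consists of $n$ Bernoulli$(x)$ bits. By Cauchy–Schwarz, $\|\partial_xQ_x\|_1$ is at most the square root of the Fisher information. So for $x\in[1/4,3/4]$,
$$\|\partial_xQ_x\|_1\le\sqrt{\frac n{x(1-x)}}\le\sqrt{\frac{16n}3}.$$
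The envelope of $Q_x$ over an interval of length at most $2s$ thus has mass at most $1+2s\sqrt{16n/3}\le1+5s\sqrt n$.

Envelopes factor over columns, so Lemma A.5 applies with $A=5\sqrt n$. On the resulting mechanism, a release-valid auditor exceeds $\epsilon$ with probability at most $\beta$. On the true release, it does so with probability at most $\beta+\gamma/2$.

**Model-valid auditors.** Let $\zeta=\frac14\sqrt{\gamma/(n\sqrt d)}\le\frac14$, and let $P_\theta$ be uniform on $\theta+[-\zeta,\zeta]^d$. Lemma A.5 applies with $A=1/\zeta$. Clip its output to $\mathcal X$ and return the product-Bernoulli model with that mean. This is an $\epsilon$-DP trainer for the stated $\epsilon$.

Suppose the mean were drawn exactly from $P_\theta$, in which case no clipping occurs. Compare the resulting $n$-sample release with the true one. Let $\xi,\xi'$ be independent and uniform on $[-\zeta,\zeta]$. The $\chi^2$-divergence in column $i$ satisfies
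$$1+\chi_i^2=\mathbb E\Big(1+\frac{\xi\xi'}{\theta_i(1-\theta_i)}\Big)^n\le\mathbb E\exp\Big(\frac{n\xi\xi'}{\theta_i(1-\theta_i)}\Big)\le\cosh\frac{16n\zeta^2}3\le e^{15n^2\zeta^4}.$$
The columns are independent, so the full divergence satisfies $1+\chi^2\le e^{15\gamma^2/256}\le1+\gamma^2$. The total variation distance is at most $\frac12\sqrt{\chi^2}\le\gamma/2$.

Adding the error from Lemma A.5, the private trainer's release is within total variation $\gamma$ of the true release for every $\mathbf X$. A model-valid auditor therefore exceeds $\epsilon$ with probability at most $\beta+\gamma$. □
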